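# GLOBAL CONVERGENCE OF THE PRIMAL-DUAL ACTIVE SET STRATEGY FOR PARABOLIC DIRICHLET BOUNDARY CONTROL UNDER A CAPACITY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet boundary control in $L^2$ of a convection-diffusion equation is considered, with a space-time tracking functional and a one-sided control constraint. The domain is smooth, and the convection field and its divergence are Hölder continuous. The undamped primal-dual active set strategy is shown to converge superlinearly from every starting point, with a global linear error bound, if a certain capacity of the control region is small. For short time horizons, and for small boundary patches on any given horizon, this condition holds for all control costs $\beta>0$ at once. Without such a condition the method can cycle for every sufficiently small $\beta$.

**Key words.** Dirichlet boundary control, parabolic equations, primal-dual active set strategy, global convergence, minimum principle, capacity

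**AMS subject classifications.** 49M15, 49K20, 35K20, 35B50

## 1. Introduction.

We study the convergence of the primal-dual active set (PDAS) strategy, from arbitrary starting points, for the problem

$$
\left\{\begin{array}{ll}
\min & J(y,u)=\frac12|y-y_d|^2_{L^2(Q)}+\frac\beta2|u|^2_{L^2(\Sigma_c)}\\[2pt]
\text{subject to} & \partial_ty-\kappa\Delta y+b\cdot\nabla y=f\ \text{ in }Q,\qquad y(0)=y_0\ \text{ in }\Omega,\\[2pt]
& y=u,\ \ u\le\psi\ \text{ on }\Sigma_c,\qquad y=0\ \text{ on }\Sigma\setminus\Sigma_c .
\end{array}\right.\tag{1.1}
$$

Here $Q=(0,T)\times\Omega$, $\Gamma=\partial\Omega$, $\Sigma=(0,T)\times\Gamma$, and $\Sigma_c\subset\Sigma$ is the control region. For $\Sigma_c=\Sigma$, Kunisch and Vexler proved local superlinear convergence [13, Theorem 4.1]. They obtained global convergence when $\beta$ is large relative to the norm of the control-to-state map [13, Theorem 4.2]. Our aim is global convergence with no lower bound on $\beta$.

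Three routes to global convergence appear in the literature. The first treats the tracking term as a perturbation of the control cost [3, 9, 12], and it is the one used in [13]. It is confined to large $\beta$ by its nature.

The second relies on sign conditions. It covers M-matrices and their small perturbations [7], diagonally dominant systems [10], and matrices that acquire a suitable sign pattern after a change of variables [1]. In [7, 10] the sum or integral of the iterate serves as a merit functional. Recent results for obstacle and thin obstacle problems are given in [16]. The reduced Hessian of (1.1), however, has a nonnegative kernel, which is the wrong sign for an M-operator, and it is not diagonally dominant for small $\beta$. Without additional structure the method may cycle [2, 6].

The third route changes the algorithm, for instance by a line search for the dual functional [8, 18]. The resulting methods converge for all $\beta>0$. For the undamped iteration applied to (1.1), we know of no earlier global result that permits $\beta\to0$.

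We assume that $\Gamma$ is smooth and that $b$ and $\operatorname{div}b$ are Hölder continuous, which is more than [13] requires. Theorem 4.1 shows that the undamped iteration converges globally and superlinearly whenever a capacity $\operatorname{cap}_\beta(\Sigma_c)$ lies below a threshold independent of $\beta$ and of the data $f,y_0,y_d,\psi$. From the second iterate on, each step also reduces a weighted integral of the error by at least the factor $C\sqrt T/(\beta+C\sqrt T)$. The capacity condition holds in each of the following cases:

* $T$ is small, $\Sigma_c=\Sigma$, and $\beta>0$ is arbitrary;
* $T$ is arbitrary, the control acts on a sufficiently small boundary patch, and $\beta>0$ is arbitrary;
* $\beta$ is large, which is the situation of [13, Theorem 4.2].

Theorem 5.1 shows that the condition cannot be omitted.

The proof rests on a property specific to Dirichlet control. To leading order, the Hessian of the tracking term is the part, odd about the terminal time, of the inverse of $2\operatorname{Re}(\partial_t-\Delta_\Gamma+1)^{1/2}$. This operator obeys a minimum principle, and a form of that principle survives the odd reflection. The interpretation of the square root of the heat operator as a Dirichlet-to-Neumann map is known; see [15, 17]. We take the idea of seeking monotonicity in a transformed variable from [1], and that of a linear merit functional from [7, 10].

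Section 2 contains the minimum principle and the comparison of the Hessian with its leading part. In section 3 we introduce the capacity and derive a weighted inequality. Section 4 proves convergence, and section 5 constructs the cycles.

## 2. On the reduced Hessian.

The following assumption is in force in sections 2–4.

**(A)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$ boundary, $\kappa>0$, and $0<T\le\bar T$. For some $\alpha\in(0,1)$ the norms of $b$ and $\operatorname{div}b$ in $C^{\alpha/2,\alpha}(\bar Q)$ are at most $\bar b$. Further, $\beta>0$, the set $\Sigma_c\subset\Sigma$ is measurable, $f,y_d\in L^2(Q)$, $y_0\in L^2(\Omega)$, and $\psi\in L^2(\Sigma_c)$.

In these sections $C$ denotes constants depending only on $\Omega,\kappa,\alpha,\bar b,\bar T$. Functions on $\Sigma_c$ or $\Sigma$ are extended by zero to $M=\mathbb R\times\Gamma$, and $(\cdot,\cdot)$ is the integral of a product over $M$.

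Let $Sv$ be the very weak solution of the state equation with boundary value $v$ and with $f=0$, $y_0=0$. By [13, Theorem 2.1], $S:L^2(\Sigma)\to L^2(Q)$ is bounded. We put $K=S^*S$. Then $Kv=-\kappa\,\partial p/\partial n$, where

$$-\partial_tp-\kappa\Delta p-\operatorname{div}(bp)=Sv,\qquad p|_\Sigma=0,\qquad p(T)=0 .$$

The operator $K$ is self-adjoint and positive semidefinite. By the maximum principle and density, $S$ preserves nonnegativity, and hence so does $K$. The trace estimate in [13, Theorem 3.2] and duality show that, for some $q>2$ with conjugate exponent $q'$,

$$K:L^2(\Sigma)\to L^q(\Sigma)\quad\text{and}\quad K:L^{q'}(\Sigma)\to L^2(\Sigma)\quad\text{are bounded.}\tag{2.1}$$

*Normalization.* Until the end of section 3 we use the variables $(T-t)/\bar T$ and $x/\sqrt{\kappa\bar T}$. This multiplies $\beta$ and $b$ by fixed factors. We then have $\kappa=1$ and $T\le1$, and **the terminal time is $t=0$**. We extend $b$ to $Q_2=(0,2)\times\Omega$, constantly in time for $t>T$, and set

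$$\mathcal Pp=\partial_tp-\Delta p-\operatorname{div}(bp),\qquad \mathcal P^*y=-\partial_ty-\Delta y+b\cdot\nabla y .$$

For $v\in C_c^\infty(\Sigma)$, the function $Kv$ is the inner normal derivative of $p$ on $\Sigma$, where

$$\mathcal P^*y=0,\quad y|_\Gamma=v,\quad y(2)=0,\qquad\qquad \mathcal Pp=y,\quad p|_\Gamma=0,\quad p(0)=0.\tag{2.2}$$

Points of $M$ are written $z=(t,\xi)$. We use the metric and the potential operator

$$\rho(z,z')=|t-t'|^{1/2}+|\xi-\xi'|,\qquad Rg(z)=\int_M\rho(z,z')^{-n}g(z')\,dz' .$$

Balls of radius $r\le1$ in $M$ have measure comparable to $r^{n+1}$. For $r>0$,

$$\int_{\rho(z,z')\le r}\rho(z,z')^{-n}dz'\le Cr,\qquad \int_\Gamma\frac{d\xi}{(r+|\xi-\xi'|)^{n}}\le \frac Cr,\qquad R\big(|t|^{-3/4}\big)\le C|t|^{-1/4}.\tag{2.3}$$

The last bound follows from the second by scaling in $t$.

### 2.1. The model operator.

Let $h_r(\xi,\xi')\ge0$ be the kernel of $e^{r(\Delta_\Gamma-1)}$. The short-time expansion of the heat kernel [4, Chapter 2] gives, for all $i,j,N$ and some $r_0\in(0,1]$,

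$$
\begin{aligned}
|\partial_r^i\nabla_\xi^jh_r|&\le C_{ijN}\,r^{-(n-1+2i+j)/2}\big(1+|\xi-\xi'|^2/r\big)^{-N} &&\text{if } 0<r\le3,\\
h_r&\ge C^{-1}r^{-(n-1)/2}&&\text{if } |\xi-\xi'|^2\le r\le r_0 .
\end{aligned}\tag{2.4}
$$

Since $h_r\le Ce^{-r}$ for $r\ge1$, we also have

$$r^{-3/2}h_r(\xi,\xi')\le C\big(\sqrt r+|\xi-\xi'|\big)^{-n-2}e^{-r/2}\qquad\text{for all }r>0.\tag{2.5}$$

With $c_0=(4\pi)^{-1/2}$, let $U$ and $K_0$ be the integral operators on $M$ and on $\{t>0\}$, respectively, with the symmetric kernels

$$U(z,z')=\frac{c_0}2\int_{|t-t'|}^\infty r^{-3/2}h_r(\xi,\xi')\,dr,\qquad K_0(z,z')=\frac{c_0}2\int_{|t-t'|}^{t+t'}r^{-3/2}h_r(\xi,\xi')\,dr .$$

Both are bounded on $L^1$ and $L^2$, and $0\le K_0\le U\le C\rho^{-n}$. Restricting the integral to $\rho^2\le r\le2\rho^2$, we find

$$K_0(z,z')\ge C^{-1}\rho(z,z')^{-n}\qquad\text{if }\ \rho(z,z')\le\tfrac12\sqrt{\min(t,r_0)} .\tag{2.6}$$

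Write $\tilde w(t,\xi)=w(-t,\xi)$. If $v$ vanishes for $t<0$ and $w=Uv$, then

$$K_0v=w-\tilde w\qquad\text{for }t>0.\tag{2.7}$$

To invert $U$, define for $0<\varepsilon\le1$

$$(E_rw)(t)=e^{|r|(\Delta_\Gamma-1)}w(t-r),\qquad L_\varepsilon=c_0\int_{|r|>\varepsilon}(I-E_r)\,|r|^{-3/2}dr .$$

We take the Fourier transform in $t$ and restrict to an eigenspace of $1-\Delta_\Gamma$ with eigenvalue $a\ge1$. Recall that $\sqrt\zeta=c_0\int_0^\infty(1-e^{-\zeta r})r^{-3/2}dr$ for $\operatorname{Re}\zeta>0$. The symbol of $U$ is therefore

$$\frac{c_0}{\tau}\int_0^\infty e^{-ar}\sin(\tau r)\,r^{-3/2}dr=\frac{\operatorname{Im}\sqrt{a+i\tau}}{\tau}=\frac1{2\operatorname{Re}\sqrt{a+i\tau}} .$$

The symbol of $L_\varepsilon$ is $2c_0\int_\varepsilon^\infty(1-e^{-ar}\cos\tau r)r^{-3/2}dr$. It is bounded below by a positive constant and increases to $2\operatorname{Re}\sqrt{a+i\tau}$ as $\varepsilon\downarrow0$. Hence the $L_\varepsilon$ are self-adjoint, their inverses are uniformly bounded, and

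$$L_\varepsilon U\to I,\qquad L_\varepsilon^{-1}\to U\qquad\text{strongly in }L^2(M).\tag{2.8}$$

Moreover $L_\varepsilon=c_\varepsilon I-P_\varepsilon$, where $P_\varepsilon$ preserves nonnegativity and $\|P_\varepsilon\|<c_\varepsilon$. By the Neumann series, $L_\varepsilon^{-1}$ preserves nonnegativity.

**LEMMA 2.1** (minimum principle). *Let $v\in L^1(M)$ vanish for $t<0$, and let $v^-=\max(0,-v)\in L^2(M)$. If $K_0v>0$ a.e. on $\{v<0\}$, then $Uv\ge0$ a.e. on $M$.*

*Proof.* We use a nonlocal form of Kato's inequality [11]. First let $v$ be any function in $L^2(M)$ that vanishes for $t<0$. Put

$$w=Uv,\qquad m=\min(w,\tilde w),\qquad D=\{t>0,\ w<\tilde w\}\cup\{t<0,\ w\le\tilde w\}.$$

On $D$ we have $m=w$, while $P_\varepsilon m\le P_\varepsilon w$ everywhere. Thus $L_\varepsilon m\ge L_\varepsilon w$ on $D$. In the same way $L_\varepsilon m\ge L_\varepsilon\tilde w$ off $D$. Consequently

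$$m\ge L_\varepsilon^{-1}\big(1_DL_\varepsilon w+1_{M\setminus D}L_\varepsilon\tilde w\big).$$

The operator $L_\varepsilon$ commutes with the reflection. By (2.7) and (2.8), the expression in parentheses therefore tends in $L^2(M)$ to $F+\tilde F$, where $F=v\,1_{\{t>0,\,K_0v<0\}}$. Hence

$$Uv\ge m\ge-U\big(F^-+\tilde F^-\big).\tag{2.9}$$

Now let $v$ be as in the lemma, and apply (2.9) to $v_j=\min(v,j)\in L^2(M)$. By monotone convergence $K_0v_j\uparrow K_0v$ a.e. The hypothesis and dominated convergence give $F_j^-=v^-1_{\{K_0v_j<0\}}\to0$ in $L^2(M)$. Since $Uv\ge Uv_j$, the claim follows. $\square$

### 2.2. Comparison with the model.

Fix a pole $z'=(t',\xi')\in\Sigma$. Extend $\rho$ to $\mathbb R\times\mathbb R^n$ by the same formula, and put $\varrho(X)=\rho(X,z')$.

For $m\in\{0,2\}$ we write $F\in O_m(\gamma)$ if the following holds for all $X\in\bar Q_2\setminus\{z'\}$. After the ball $\{\rho(\cdot,X)<\varrho(X)/2\}$ is rescaled parabolically to unit size, the $C^{(m+\alpha)/2,m+\alpha}$ norm of $F$ on its intersection with $\bar Q_2$ is at most $C\varrho(X)^{-\gamma}$. The constant must be independent of $X$ and $z'$. For $m=2$ this norm includes the Hölder seminorm of $\nabla F$ in $t$ with exponent $(1+\alpha)/2$.

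Let $\mathcal G$ and $\mathcal G^*$ be the Dirichlet Green operators of $\mathcal P$ and $\mathcal P^*$ on $Q_2$.

**LEMMA 2.2.** *Let $1<\gamma<n+3$ and $F\in O_0(\gamma)$. If $F=0$ on $\{0\}\times\Gamma$, then $\mathcal GF\in O_2(\gamma-2)$. If $F=0$ on $\{2\}\times\Gamma$, then $\mathcal G^*F\in O_2(\gamma-2)$. Moreover $\mathcal G|F|+\mathcal G^*|F|\le C\varrho^{2-\gamma}$.*

*Proof.* Both $\mathcal P$ and $\mathcal P^*$ have Hölder coefficients. The Gaussian bounds for the Green function and its gradient [14, Theorem IV.16.3] thus apply in both variables. With $\rho=\rho(X,X')$ they give $G(X,X')\le C\rho^{-n}$, and they bound both spatial gradients by $C\rho^{-n-1}$. Since $G$ vanishes on the lateral boundary and the distance to that boundary is at most $\varrho$,

$$0\le G(X,X')\le C\rho^{-n-1}\min\{\rho,\varrho(X),\varrho(X')\}.$$

Put $r=\varrho(X)$. Splitting the domain into $\{\varrho\le r/2\}$, $\{\varrho\ge2r\}$, and the rest, we obtain

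$$\mathcal G|F|(X)\le Cr^{-n-1}\int_{\varrho\le r/2}\varrho^{1-\gamma}+Cr\int_{\varrho\ge2r}\varrho^{-n-1-\gamma}+Cr^{-\gamma}\int_{\rho(X,\cdot)\le3r}\rho(X,\cdot)^{-n}\le Cr^{2-\gamma}.$$

Here we used that space-time balls of radius $r$ have volume $Cr^{n+2}$.

Next cut $F$ off smoothly in an $\varepsilon$-ball around $z'$. The resulting functions $F_\varepsilon$ lie in $O_0(\gamma)$ uniformly in $\varepsilon$ and satisfy the compatibility condition on $\{0\}\times\Gamma$. Thus $\mathcal GF_\varepsilon\in C^{1+\alpha/2,2+\alpha}(\bar Q_2)$ by [14, Theorem IV.5.2].

The local Schauder estimates [14, Theorem IV.10.1] bound this norm on a cylinder by the Hölder norm of the source and the supremum of the solution on a larger cylinder. They hold up to the lateral and initial boundaries. We apply them on the rescaled balls, where the coefficients and the boundary have uniformly bounded norms. It follows that $\mathcal GF_\varepsilon\in O_2(\gamma-2)$ uniformly, and we let $\varepsilon\to0$. The proof for $\mathcal G^*$ is the same. $\square$

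The point of the next result is that the error $K-K_0$ is bounded in terms of $|Uv|$ rather than $|v|$.

**PROPOSITION 2.3.** *The operator $K$ has a kernel bounded by $C\rho^{-n}$. There is a constant $C_1$, with the same dependence as $C$, such that for all $v\in L^2(\Sigma)$*

$$|Kv-K_0v|\le C_1\,R\big(e^{-|t|/2}|Uv|\big)\qquad\text{a.e. on }\Sigma.\tag{2.10}$$

*Proof. Step 1: the kernel.* Near $\Gamma$ write $x=\xi+s\nu(\xi)$, where $\nu$ is the inner normal. Let $\chi(s)$ be a cutoff supported in this collar and equal to one near $s=0$. Put

$$Y_r=c_0\,s\,r^{-3/2}e^{-s^2/(4r)}h_r(\xi,\xi')\quad(r>0),\qquad Y_r=0\quad(r\le0),$$

$$\bar y=Y_{t'-t},\qquad \bar p=\frac12\int_{|t-t'|}^{t+t'}Y_r\,dr .$$

The function $Y$ is the Poisson kernel of $\partial_r-A_0$ on the cylinder $\Gamma\times(0,\infty)$, where $A_0=\partial_s^2+\Delta_\Gamma-1$. Differentiation gives

$$(-\partial_t-A_0)\bar y=0,\qquad(\partial_t-A_0)\bar p=\bar y,\qquad\bar p|_{t=0}=0 .$$

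By (2.4), $Y$ is smooth away from the pole and

$$|\partial_r^i\nabla^jY_r|\le C_{ij}\big(\sqrt r+s+|\xi-\xi'|\big)^{-n-1-2i-j}\qquad(0<r\le3).$$

Thus $\bar y$ and $\bar p$ satisfy, in the collar, the bounds defining $O_2(n+1)$ and $O_2(n-1)$.

In the collar, the second-order coefficients of $\Delta$ and $A_0$ agree at $s=0$. Therefore

$$\mathcal P(\chi\phi)-\chi(\partial_t-A_0)\phi=(sD_2+D_1)\phi ,$$

where $D_j$ is a spatial differential operator of order at most $j$ with Hölder coefficients. The analogous identity holds for $\mathcal P^*$ and $-\partial_t-A_0$. Since $s\le\varrho$, the operator $sD_2+D_1$ maps $O_2(\gamma)$ into $O_0(\gamma+1)$. Two applications of Lemma 2.2 yield

$$
\begin{aligned}
F_1&=-\mathcal P^*(\chi\bar y)\in O_0(n+2),&\hat y&=\mathcal G^*F_1\in O_2(n),\\
F_2&=\hat y+\chi\bar y-\mathcal P(\chi\bar p)\in O_0(n),&\hat p&=\mathcal GF_2\in O_2(n-2).
\end{aligned}
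$$

The compatibility conditions hold because $F_1=0$ for $t>t'$, $\hat y=0$ on the lateral boundary, and $\bar p(0,\cdot)\equiv0$.

Now integrate over the pole $z'$ against $v\in C_c^\infty(\Sigma)$. The integral of $\bar y$ is the smooth solution on the cylinder with boundary value $v$. The functions $\mathcal G^*|F_1|$, $F_2$, $\mathcal G|F_2|$, $\bar p$, $\nabla\bar p$, and $\nabla\hat p$ are bounded by $C\varrho^{-n}$, which is uniformly integrable with respect to $z'\in\Sigma$. Fubini's theorem shows that the integrals of $\chi\bar y+\hat y$ and $\chi\bar p+\hat p$ solve (2.2), and the normal derivative of the latter may be taken under the integral.

Since $\partial_s\bar p|_{s=0}=K_0(\cdot,z')$, the kernel of $K$ is $K_0+k$, where

$$k(\cdot,z')=\partial_s\hat p|_{s=0},\qquad |k|\le C\rho^{1-n}.$$

This proves the first assertion. Because $K$ and $K_0$ are symmetric, we also have

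$$(Kv-K_0v)(z')=(k(\cdot,z'),v)\qquad\text{for a.e. }z'\in\Sigma.\tag{2.11}$$

*Step 2: the estimate.* Multiply $k(\cdot,z')$ by a smooth function of $t$ equal to one for $t\le1$ and to zero for $t\ge3/2$. Extend the product by zero to $M$. As $\nabla\hat p(0,\cdot)=0$, this preserves the Hölder bounds in time.

A smooth dyadic partition of unity decomposes the result as $\sum_jk_j$. Here $k_j$ is supported in $\{r_j/4\le\rho(\cdot,z')\le r_j\}$, with $r_j=2^{-j}\le C$, and

$$|k_j|\le Cr_j^{1-n},\qquad |k_j(t,\cdot)|_{C^{1+\alpha}(\Gamma)}+[k_j(\cdot,\xi)]_{C^{(1+\alpha)/2}(\mathbb R)}\le Cr_j^{-n-\alpha}.$$

Interpolation between $C(\Gamma)$ and $C^2(\Gamma)$ gives $|\phi-e^{r(\Delta_\Gamma-1)}\phi|\le Cr^{(1+\alpha)/2}|\phi|_{C^{1+\alpha}(\Gamma)}$. Hence

$$|k_j-E_rk_j|\le Cr_j^{1-n}\min\big\{1,(|r|/r_j^2)^{(1+\alpha)/2}\big\}.$$

Integrating against $|r|^{-3/2}$, we get $|L_\varepsilon k_j|\le Cr_j^{-n}$ on $M$.

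If $\rho=\rho(z,z')\ge2r_j$, then $k_j(z)=0$. In that case (2.5) and $|k_j|_{L^1(M)}\le Cr_j^2$ give

$$|L_\varepsilon k_j(z)|\le Cr_j^2\rho^{-n-2}e^{-|t|/2}.$$

Both bounds are independent of $\varepsilon$. Use the first when $2r_j>\rho$, which occurs only for bounded $t$, and the second otherwise. Their sum over $j$ is at most $C\rho^{-n}e^{-|t|/2}$.

By (2.8), $(k_j,v)=\lim_{\varepsilon\to0}(L_\varepsilon k_j,Uv)$. Summing over $j$ and using (2.11), we obtain (2.10) for $v\in C_c^\infty(\Sigma)$. By (2.3) and the Schur test, both sides of (2.10) are continuous maps of $L^2(\Sigma)$ into itself. The general case follows by density. $\square$

## 3. Capacity and a weighted inequality.

For measurable $E\subset\Sigma$ define

$$\operatorname{cap}_\beta(E)=\inf\Big\{\int_Mg\ :\ g\in L^1(M),\ g\ge0,\ \ \beta g+Rg\ge1\text{ a.e. on }E\Big\}.\tag{3.1}$$

This quantity is monotone and subadditive in $E$. It is bounded by $\operatorname{cap}_0(E)$, which does not involve $\beta$. The normalization of section 2 changes it by at most a factor $C$, so (3.1) can also be used in the original variables.

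The differences of PDAS iterates will be seen to lie in the cone

$$\mathcal C=\big\{v\in L^2(\Sigma_c):\ \max\big(v,(\beta+K)v\big)\ge0\ \text{ a.e. on }\Sigma_c\big\}.$$

**PROPOSITION 3.1.** *There is $\delta>0$, depending only on $\Omega,\kappa,\alpha,\bar b,\bar T$, with the following property. If $\operatorname{cap}_\beta(\Sigma_c)<\delta$, then there is a function $\mu$ with $C^{-1}t^{-1/4}\le\mu\le Ct^{-1/4}$ on $\Sigma$ such that*

$$\int_\Sigma\mu\,|Kv|\le C\sqrt T\,(\mu,v)\qquad\text{for all }v\in\mathcal C.\tag{3.2}$$

*In particular, $(\mu,v)\ge0$ on $\mathcal C$.*

*Proof. Step 1: the weight.* Let $\delta\le1$, and let $g$ be admissible in (3.1) for $\Sigma_c$ with $\int g\le\delta$. Put

$$V=Rg,\qquad m=e^{-|t|/2}\min(V,1),\qquad \omega=|t|^{-3/4}+\delta^{-1/(n+1)}m,\qquad\mu=U\omega .$$

By (2.3), $\int m\le\int g\,R(e^{-|t|/2})\le C\delta$. Since $m\le1$, splitting $Rm$ at distance $r=\delta^{1/(n+1)}$ gives $Rm\le C(r+r^{-n}\delta)\le C\delta^{1/(n+1)}$. Thus

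$$\mu\le C\big(1+|t|^{-1/4}\big)\qquad\text{on }M.\tag{3.3}$$

For $|t-t'|\le1$ we have $\int_\Gamma U(z,z')\,d\xi'\ge C^{-1}|t-t'|^{-1/2}$. Integration against $t'^{-3/4}$ over $0<t'<t$ gives the lower bound for $\mu$.

For $v\in L^2(\Sigma_c)$ set

$$w=Uv,\qquad W=e^{-|t|/2}|w|,\qquad N=\int_M\omega|w| .$$

Then $N\le(\mu,|v|)<\infty$ and $(\mu,v)=\int_M\omega w$. By the definition of $\omega$,

$$\int_M\big(1+|t|^{-1/2}\big)W\le CN,\qquad\int_MW\min(V,1)\le\delta^{1/(n+1)}N.\tag{3.4}$$

On $\Sigma$, (2.7) and (2.10) give $|Kv|\le|w|+|\tilde w|+C_1RW$, and (3.3) gives $\mu\le C\sqrt T\,t^{-3/4}$. Using (2.3) and (3.4), we conclude that

$$\int_\Sigma\mu|Kv|\le C\sqrt T\,N .$$

It remains to prove $N\le2(\mu,v)$ for $v\in\mathcal C$. We shall construct $\phi\in L^1(M)$, nonnegative and vanishing for $t<0$, such that

$$(\beta+K_0)\phi\ge C_1RW\quad\text{a.e. on }\Sigma_c,\qquad\int_M\mu\phi\le \frac N4.\tag{3.5}$$

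Let $\tau\in(0,r_0]$, to be fixed below.

*Step 2: points with $0<t\le\tau$.* Let $B_z=\{z':\rho(z,z')\le\sqrt t/2\}$ and

$$\widehat W(z)=\int_M\big(\sqrt t+\rho(z,z'')\big)^{-n}W(z'')\,dz'' .$$

Then

$$RW(z)\le\int_{B_z}\rho(z,z')^{-n}W(z')\,dz'+3^n\widehat W(z).$$

For $z'\in B_z$ we have $3t/4\le t'\le5t/4$, and the triangle inequality gives $\widehat W(z)\le2^n\widehat W(z')$. Also $\int_{B_z}\rho(z,z')^{-n}t'^{-1/2}dz'\ge C^{-1}$. By (2.6), the function

$$\phi_1=1_{\{0<t<2\tau\}}\big(W+t^{-1/2}\widehat W\big)$$

therefore satisfies $RW\le CK_0\phi_1$ for $0<t\le\tau$.

Since $\sqrt t+|t-t''|^{1/2}\ge|t''|^{1/2}$, (2.3) and (3.4) imply $\int_\Gamma\widehat W(t,\xi)\,d\xi\le CN$. Together with (3.3) and (3.4) this yields

$$\int_M\mu\phi_1\le C\int_Mt^{-1/4}\phi_1\le C\tau^{1/4}N.\tag{3.6}$$

*Step 3: points of $\Sigma_c$ with $t>\tau$.* Let $d=\sqrt\tau/2$, and let $R_d$ have the kernel $\rho^{-n}1_{\{\rho\le d\}}$. Assume $\delta d^{-n}\le1/2$. Then $\beta g+R_dg\ge1/2$ a.e. on $\Sigma_c$.

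Split $W=W_1+W_2$, with $W_1=W1_{\{V>1\}}$. On $\Sigma_c$ we have

$$RW\le R_dW_1+2(\beta g+R_dg)\Big(R_dW_2+d^{-n}\!\int_MW\Big).\tag{3.7}$$

The triangle inequality implies

$$\rho(z,z')^{-n}\rho(z,z'')^{-n}\le2^n\rho(z',z'')^{-n}\big(\rho(z,z')^{-n}+\rho(z,z'')^{-n}\big),$$

which is the elementary form of the 3G inequality of potential theory [5]. It gives

$$(R_dg)(R_dW_2)\le2^nR_d\big(g\,RW_2+VW_2\big).$$

Define

$$\phi_2=1_{\{t>\tau/2\}}\Big(W\min(V,1)+g\,RW_2+d^{-n}g\int_MW\Big).$$

A ball of radius $d$ around a point with $t>\tau$ lies in $\{t>\tau/2\}$. Hence (3.7) and (2.6) show that

$$RW\le2\beta\phi_2+2^{n+1}R_d\phi_2\le C(\beta+K_0)\phi_2\qquad\text{a.e. on }\Sigma_c\cap\{t>\tau\}.$$

By symmetry $\int g\,RW_2=\int VW_2\le\int W\min(V,1)$. Therefore (3.3) and (3.4) give

$$\int_M\mu\phi_2\le C\tau^{-1/4}\int_M\phi_2\le C\tau^{-1/4}\big(\delta^{1/(n+1)}+\delta\tau^{-n/2}\big)N.\tag{3.8}$$

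Take $\phi=C(\phi_1+\phi_2)$ with $C$ large enough for the first inequality in (3.5). This constant is independent of $\tau$ and $\delta$. By (3.6) and (3.8), the second inequality holds once we choose first $\tau$ and then $\delta$ small.

*Step 4: conclusion.* Let $v\in\mathcal C$. At almost every point where $v+\phi<0$ we have $v<0$, so the point lies in $\Sigma_c$ and $(\beta+K)v\ge0$ there. By (2.10) and (3.5),

$$(\beta+K_0)(v+\phi)\ge(\beta+K)v-C_1RW+(\beta+K_0)\phi\ge0 .$$

Thus $K_0(v+\phi)\ge-\beta(v+\phi)>0$ at such points. Lemma 2.1 gives $w\ge-U\phi$ on $M$. Hence $\int\omega w^-\le\int\mu\phi\le N/4$, and

$$(\mu,v)=N-2\int_M\omega w^-\ge N/2 .\qquad\square$$

## 4. Global convergence of the PDAS strategy.

We return to the original variables. In this section $K$ acts on $L^2(\Sigma_c)$ by extension and restriction.

The negative gradient of the reduced cost is $\lambda(u)=\eta-(\beta+K)u$, with a fixed $\eta\in L^2(\Sigma_c)$ determined by $f,y_0,y_d$. The unique optimal control $u^*$ and its multiplier $\lambda^*=\lambda(u^*)$ are characterized by

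$$u^*\le\psi,\qquad\lambda^*\ge0,\qquad\lambda^*(u^*-\psi)=0 .$$

In this notation the method of [13, section 4] takes the following form.

**PDAS ALGORITHM.** Given $u_1,\lambda_1\in L^2(\Sigma_c)$ and $c>0$, repeat for $k=1,2,\dots$:

(i) Put $\mathcal A_k=\{\lambda_k+c(u_k-\psi)>0\}$ and $\mathcal I_k=\Sigma_c\setminus\mathcal A_k$.

(ii) Find $u_{k+1}$ and $\lambda_{k+1}=\lambda(u_{k+1})$ with $u_{k+1}=\psi$ on $\mathcal A_k$ and $\lambda_{k+1}=0$ on $\mathcal I_k$.

Step (ii) is uniquely solvable, since $u_{k+1}$ minimizes the reduced cost subject to $u=\psi$ on $\mathcal A_k$.

**THEOREM 4.1.** *Assume* (A). *There are constants $\delta,C_*>0$, depending only on $\Omega,\kappa,\alpha,\bar b,\bar T$, such that the following holds whenever*

$$\operatorname{cap}_\beta(\Sigma_c)<\delta.\tag{4.1}$$

(a) *For every initialization, $u_k\to u^*$ in $L^2(\Sigma_c)$, and for $k\ge2$*

$$|u_{k+1}-u^*|_{L^2(\Sigma_c)}\le\varepsilon_k|u_k-u^*|_{L^2(\Sigma_c)}\qquad\text{with }\varepsilon_k\to0 .$$

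(b) *There is a weight $\mu$ with $C_*^{-1}\le(T-t)^{1/4}\mu\le C_*$, independent of $f,y_0,y_d,\psi$ and of the initialization, such that $e_k=\int_{\Sigma_c}\mu\,(u_k-u^*)$ satisfies, for all $k\ge2$,*

$$0\le e_{k+1}\le\frac{\Lambda}{\beta+\Lambda}\,e_k,\qquad\int_{\Sigma_c}\mu\,|u_{k+1}-u^*|\le\frac\Lambda\beta\,e_k,\qquad\text{where }\Lambda=C_*\sqrt T.\tag{4.2}$$

*Proof.* We take $\delta$ and $\mu$ from Proposition 3.1, transformed to the original variables. Throughout, $k\ge2$. Put $v_k=u_k-u_{k+1}$ and $d_k=u_k-u^*$.

We first check that $v_k,d_k\in\mathcal C$. Since $\lambda_k(u_k-\psi)=0$, we have $u_k\ge\psi$ on $\mathcal A_k$ and $\lambda_k\le0$ on $\mathcal I_k$. Therefore

$$
\begin{aligned}
v_k&=u_k-\psi\ge0\ \text{ on }\mathcal A_k,&(\beta+K)v_k&=-\lambda_k\ge0\ \text{ on }\mathcal I_k,\\
d_k&=\psi-u^*\ge0\ \text{ on }\mathcal A_{k-1},&(\beta+K)d_k&=\lambda^*\ge0\ \text{ on }\mathcal I_{k-1}.
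\end{aligned}
$$

By (3.2),

$$(\mu,|Kv_k|)\le\Lambda(e_k-e_{k+1}),\qquad(\mu,|Kd_k|)\le\Lambda e_k .\tag{4.3}$$

In particular, $e_k\ge0$.

Set $\sigma_k=(\eta-Ku_k)/\beta=u_k+\lambda_k/\beta$, and define $\sigma^*$ in the same way. Then

$$\mathcal A_k=\{\sigma_k>\psi\},\qquad u_{k+1}=1_{\mathcal A_k}\psi+1_{\mathcal I_k}\sigma_{k+1},\qquad u^*=\min(\psi,\sigma^*).\tag{4.4}$$

The residual $F_k=u_{k+1}-\min(\psi,\sigma_{k+1})$ equals $(\psi-\sigma_{k+1})^+$ on $\mathcal A_k$ and $(\sigma_{k+1}-\psi)^+$ on $\mathcal I_k$. Hence

$$0\le F_k\le|\sigma_{k+1}-\sigma_k|=|Kv_k|/\beta .\tag{4.5}$$

There is a measurable $\theta$ with values in $[0,1]$ such that $\min(\psi,\sigma_{k+1})-\min(\psi,\sigma^*)=\theta(\sigma_{k+1}-\sigma^*)$. It follows that

$$(\beta+\theta K)d_{k+1}=\beta F_k.\tag{4.6}$$

The operator $\beta+\theta K$ is invertible, because $\theta K$ has the same nonzero spectrum as the positive semidefinite operator $\theta^{1/2}K\theta^{1/2}$. Define $\zeta=\beta(\beta+K\theta)^{-1}\mu$. We claim that

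$$0\le\zeta\le\mu .\tag{4.7}$$

Let $0\le F\in L^2(\Sigma_c)$ and $v=\beta(\beta+\theta K)^{-1}F$. Where $v<0$ we have $\theta Kv\ge-\beta v>0$, and so $Kv\ge\theta Kv\ge-\beta v$. Thus $v\in\mathcal C$, and $(\zeta,F)=(\mu,v)\ge0$. This proves $\zeta\ge0$. Since $K$ preserves nonnegativity, $\zeta=\mu-\beta^{-1}K(\theta\zeta)\le\mu$.

Combining (4.3) and (4.5)–(4.7), we obtain

$$e_{k+1}=(\zeta,F_k)\le(\mu,F_k)\le\frac\Lambda\beta(e_k-e_{k+1}),$$

which is the first estimate in (4.2). The second follows from (4.6) and (4.3):

$$(\mu,|d_{k+1}|)\le(\mu,F_k)+\beta^{-1}(\mu,|Kd_{k+1}|)\le\frac\Lambda\beta\,e_k .$$

This proves (b).

By (b), $d_k\to0$ in $L^1(\Sigma_c)$. The control $\psi$ is admissible in every subproblem, so its cost bounds that of $u_k$, and $(d_k)$ is bounded in $L^2(\Sigma_c)$. By interpolation $d_k\to0$ in $L^{q'}(\Sigma_c)$. Then (2.1) gives $Kd_k\to0$ in $L^2(\Sigma_c)$, and (4.5) and (4.6) give $d_k\to0$ in $L^2(\Sigma_c)$.

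The superlinear estimate now follows by the norm gap argument of [7, 13]. By (4.4),

$$\big(I+\beta^{-1}1_{\mathcal I_k}K\big)d_{k+1}=1_{\mathcal I_k}(\sigma^*-\psi)^++1_{\mathcal A_k}(\psi-\sigma^*)^+ .$$

The right-hand side is bounded by $|\sigma_k-\sigma^*|=|Kd_k|/\beta$ and vanishes outside

$$D_k=\{0<|\sigma^*-\psi|\le|\sigma_k-\sigma^*|\}.$$

Since $\sigma_k\to\sigma^*$ in measure, $|D_k|\to0$. With $\chi=1_{\mathcal I_k}$, the operator on the left has the inverse $I-\chi(\beta+\chi K\chi)^{-1}\chi K$, of norm at most $1+\|K\|/\beta$. Hölder's inequality gives

$$|d_{k+1}|_{L^2}\le\beta^{-1}\big(1+\|K\|/\beta\big)\,\|K\|_{\mathcal L(L^2,L^q)}\,|D_k|^{\frac12-\frac1q}\,|d_k|_{L^2},$$

and (a) follows. $\square$

*Remark* 4.1. The state, the adjoint state, and the multiplier depend affinely and continuously on the control. Hence the full iterates $(y_k,u_k,p_k,\lambda_k)$ converge superlinearly in the product space used in [13, Theorem 4.1]. Strict complementarity is not needed.

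**COROLLARY 4.2.** *Assume* (A). *There are $T_0,r_*,\delta>0$, depending only on $\Omega,\kappa,\alpha,\bar b,\bar T$, such that the conclusions of Theorem 4.1 hold in each of the following cases:*

(a) *$T\le T_0$, with arbitrary $\beta>0$ and arbitrary $\Sigma_c$, in particular $\Sigma_c=\Sigma$;*

(b) *$\Sigma_c\subset(0,T)\times\{\xi\in\Gamma:|\xi-\xi_0|<r_*\}$ for some $\xi_0\in\Gamma$, with arbitrary $\beta>0$ and $T\le\bar T$;*

(c) *$|\Sigma_c|<\delta\beta$.*

*Proof.* (a) For $z\in\Sigma$, the part of $\Sigma$ within distance $\sqrt T$ of $z$ has measure at least $C^{-1}T^{(n+1)/2}$. Hence $R1_\Sigma\ge C^{-1}\sqrt T$ on $\Sigma$. The choice $g=CT^{-1/2}1_\Sigma$ gives $\operatorname{cap}_0(\Sigma)\le C\sqrt T$.

(b) Let $\Gamma_r$ be the patch of radius $r\le1/2$, and let $Z=(0,\bar T+1)\times\Gamma_r$. On $(0,T)\times\Gamma_r$ we have

$$R1_Z\ge|\Gamma_r|\int_0^1(\sqrt t+2r)^{-n}dt .$$

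Taking for $g$ a multiple of $1_Z$, we bound $\operatorname{cap}_0((0,T)\times\Gamma_r)$ by $Cr^{n-2}$ if $n\ge3$, and by $C/\log(1/r)$ if $n=2$.

(c) Take $g=\beta^{-1}1_{\Sigma_c}$. $\square$

*Remark* 4.2. By subadditivity, the control may also act on a fixed number of sufficiently small patches. The threshold $\delta$ involves Schauder constants, and we do not compute it. Bilateral constraints, terminal observation, and discretized problems are not covered by Theorem 4.1.

## 5. An example with cycling.

We now show that (4.1) can neither be dropped nor be replaced by a $\beta$-independent bound on the measure of $\Sigma_c$. The construction uses a convection field that almost freezes the state.

**LEMMA 5.1.** *Let $\Omega$ be as in* (A), *$\kappa=1$, $T>1$, and $\varepsilon>0$. There is $b\in C^\infty(\bar Q)^n$, vanishing for $t\le1$, with the following property. If $\phi\in C^1(\bar\Omega)$, $\phi|_\Gamma=0$, and $|\phi|,|\nabla\phi|\le1$, then the solution of*

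$$\partial_ty-\Delta y+b\cdot\nabla y=0,\qquad y|_\Gamma=0,\qquad y(1)=\phi$$

*satisfies $\int_1^T|y(t)-\phi|^2_{L^2(\Omega)}dt\le\varepsilon$.*

*Proof.* Let $\iota\in(0,1)$. By Vitali's theorem there are finitely many disjoint closed balls $\bar B(x_l,r_l)\subset\Omega$, with $r_l\le\iota$, that cover $\Omega$ up to a set of measure at most $\iota$. Choose $b_0\in C_c^\infty(\Omega)^n$ equal to $x-x_l$ on the $l$th ball. First take $b=\gamma b_0$ for $t>1$, with $\gamma>0$. The maximum principle gives $|y|\le1$.

On the $l$th ball, with $r=|x-x_l|$,

$$(-\Delta+b\cdot\nabla)e^{\gamma r^2/4}=\Big(\frac{\gamma^2r^2}4-\frac{n\gamma}2\Big)e^{\gamma r^2/4}\ge-n\gamma e^{n/2}.$$

Thus

$$\Psi_\gamma=e^{-\gamma r_l^2/4}\big(e^{\gamma r^2/4}+n\gamma e^{n/2}(t-1)\big)$$

is a positive supersolution, and $\Psi_\gamma\ge1$ for $r=r_l$. By comparison, $|y-\phi(x_l)|\le\iota+2\Psi_\gamma$ on the ball.

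As $\gamma\to\infty$, $\Psi_\gamma\to0$ in the open ball. For large $\gamma$ we therefore have $\int_1^T|y-\phi|^2_{L^2(\Omega)}dt\le C_\Omega T\iota$, uniformly in $\phi$. Fix $\iota$ and $\gamma$ so that this is at most $\varepsilon/4$.

Finally, switch $b$ on smoothly during $(1,1+\iota')$. The functions $y$ are bounded in $L^\infty(1,T;H_0^1(\Omega))$ uniformly in $\phi$. The energy estimate for the difference of the two solutions shows that they differ by $O(\iota')$ in $L^\infty(1,T;L^2(\Omega))$. It suffices to take $\iota'$ small. $\square$

**THEOREM 5.1.** *For every $\Omega$ and $\kappa$ as in* (A) *there are $T>0$, $b\in C^\infty(\bar Q)^n$, and $\beta_0>0$ with the following property. For each $\beta\in(0,\beta_0]$ there exist $\psi\in L^2(\Sigma)$ and an initialization for which the PDAS iterates for* (1.1), *with $\Sigma_c=\Sigma$ and $f=y_0=y_d=0$, cycle with period three. The same holds for a suitable control region $\Sigma_c$ whose measure is a fixed multiple of $\beta$.*

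*Proof.* By rescaling time we may assume $\kappa=1$. With $x=\psi-u$ we have $\lambda=(\beta+K)x+a$, where $a=-(\beta+K)\psi$. Thus $a$ can be prescribed arbitrarily in $L^2$. The next active set is $\{\lambda-cx>0\}$.

*Step 1: a finite cycle.* We start from the example of Curtis, Han, and Robinson [6], in which $\lambda=Hx+\bar a$ with

$$H=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad\bar a=\begin{pmatrix}-2\\-1\\3\end{pmatrix}.$$

The matrix $H$ is positive definite, and the iteration runs as follows.

| Inactive set | $x$ | $\lambda$ | Next inactive set |
|---|---|---|---|
| $\emptyset$ | $(0,0,0)$ | $(-2,-1,3)$ | $\{1,2\}$ |
| $\{1,2\}$ | $(13/11,-6/11,0)$ | $(0,0,-2/11)$ | $\{1,3\}$ |
| $\{1,3\}$ | $(-1/3,0,-2/3)$ | $(0,2/3,0)$ | $\emptyset$ |

All deciding inequalities are strict, so the cycle persists under small perturbations.

*Step 2: a Gram matrix of Poisson kernels.* Let $\mathsf p_r(\cdot,\xi)$ be the Poisson kernel of the heat equation in $\Omega$. For $z=(t,\xi)\in(0,1)\times\Gamma$ put $P_z=\mathsf p_{1-t}(\cdot,\xi)$. The map $z\mapsto P_z$ is smooth with values in $C^1(\bar\Omega)\cap H_0^1(\Omega)$, and $P_z\ne0$. In this proof inner products of the $P_z$ are taken in $L^2(\Omega)$.

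Suppose $P_z=c'P_{z'}$ with $t\ge t'$. Comparing eigenfunction expansions gives $\mathsf p_r(\cdot,\xi)=c'\mathsf p_{r+t-t'}(\cdot,\xi')$ for all $r>0$. The left-hand side is unbounded near $(0,\xi)$, which forces $z=z'$. Thus $z\mapsto P_z/|P_z|_{L^2(\Omega)}$ is injective. By the rank theorem its differential is injective at some point $z_0$.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $P_{z_0}$. Then $w\mapsto\Pi\partial_wP_{z_0}$ is injective on the tangent space at $z_0$, which has dimension $n\ge2$.

Let $d_*>0$ be the smallest eigenvalue of $H$. The matrix $H-d_*I$ is positive semidefinite of rank at most two. It is therefore the Gram matrix of vectors $\Pi\partial_{w_i}P_{z_0}$, $i=1,2,3$. The $w_i$ are nonzero and distinct, because the rows of $H-d_*I$ are.

In a chart put $z_i=z_0+\varepsilon w_i$ for $i=1,2,3$, and define the positive definite matrix

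$$A_{ij}=(P_{z_i},P_{z_j})+d_i\delta_{ij}\quad(0\le i,j\le3),\qquad d_0=\varepsilon^3,\quad d_1=d_2=d_3=d_*\varepsilon^2 .$$

Eliminating the index $0$ gives the Schur complement $\varepsilon^2H+O(\varepsilon^3)$. Fix $\varepsilon$ small, and let

$$(a_0,\dots,a_3)^\top=\varepsilon^2(0,\bar a^\top)^\top-mA(1,0,0,0)^\top .$$

When the index $0$ is inactive, the last term only adds $m$ to $x_0$. For large $m$, the system $(A,(a_i))$ thus has a strict cycle with inactive sets $\{0\}$, $\{0,1,2\}$, $\{0,1,3\}$.

*Step 3: transfer to function space.* Let $E_0,\dots,E_3$ be disjoint sets of positive measure with union $E$. On $L^\infty(E)$ define

$$(\mathbf AX)(z)=d_iX(z)+\sum_{j=0}^3(P_{z_i},P_{z_j})\frac1{|E_j|}\int_{E_j}X,\qquad z\in E_i .$$

With $a=a_i$ on $E_i$, this operator reproduces the cycle of Step 2. Its compressions to unions of the $E_i$ are invertible in $L^\infty$, with bounds independent of the sets $E_i$: one first solves for the mean values and then for $X$. Hence there is $\varepsilon_0>0$, independent of the $E_i$, such that every operator within distance $\varepsilon_0$ of $\mathbf A$ in $\mathcal L(L^\infty(E))$ produces the same cycle of sets.

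Choose disjoint product neighborhoods $O_i=J_i\times\Gamma_i$ of the $z_i$, relatively compact in $(0,1)\times\Gamma$, such that

$$|(P_z,P_{z'})-(P_{z_i},P_{z_j})|\le\varepsilon_0/16\qquad\text{on }O_i\times O_j .$$

For $T>1$ put $\theta_i=\beta/((T-1)d_i|O_i|)$, and suppose $\theta_i\le1$. Divide $J_i$ into equal intervals of length $\ell_i\le\theta_i$, and keep the initial fraction $\theta_i$ of each. Let $E_i$ be the product of the retained set with $\Gamma_i$. Then $|E_i|=\beta/((T-1)d_i)$.

By (2.3), $R1_{E_i}(z)$ is bounded by a constant times the integral of $|t-t'|^{-1/2}$ over the retained times. The three intervals nearest to $t$ contribute $O(\sqrt{\theta_i\ell_i})$, and the others contribute $O(\theta_i)$. Hence

$$R1_{E_i}\le C_\Omega\,\theta_i .\tag{5.1}$$

Suppose that $b$ vanishes for $t\le1$. Let $K^{(1)}$ be the operator $K$ for the horizon $1$ and $b=0$. Let $y_z$ solve the homogeneous state equation on $(1,T)$ with $y_z(1)=P_z$, and put

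$$B(z,z')=\frac1{T-1}\int_1^T(y_z(t),y_{z'}(t))_{L^2(\Omega)}\,dt .$$

Substitute $x=d_iX/\beta$ on $E_i$ and $x=0$ off $E$. Splitting the time integral in $S^*S$ at $t=1$, we find for $z\in E_i$

$$((\beta+K)x)(z)=d_iX(z)+\sum_{j=0}^3\frac1{|E_j|}\int_{E_j}B(z,z')X(z')\,dz'+(K^{(1)}x)(z).\tag{5.2}$$

By the kernel bound in Proposition 2.3 and by (5.1), the last term is at most $C'|X|_{L^\infty}/(T-1)$ in absolute value, with $C'$ independent of $T$ and $\beta$.

Fix $T$ so that $C'/(T-1)\le\varepsilon_0/2$. The $P_z$ with $z\in\bigcup_iO_i$ are bounded in $C^1(\bar\Omega)$, so Lemma 5.1 provides $b$ with $|B(z,z')-(P_z,P_{z'})|\le\varepsilon_0/16$ for all such $z,z'$. Finally choose $\beta_0$ so that all $\theta_i\le1$ for $\beta\le\beta_0$.

The operator in (5.2) is then within $\varepsilon_0$ of $\mathbf A$. Since $x$ and $X$ have the same sign, the iteration cycles for $\Sigma_c=E$, and $|E|$ is a fixed multiple of $\beta$.

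For $\Sigma_c=\Sigma$, let $x^{(1)},x^{(2)},x^{(3)}$ be the three iterates, extended by zero. Put $a=1+\sum_l|Kx^{(l)}|$ on $\Sigma\setminus E$. Then $\lambda\ge1$ on that set along the cycle, so it stays active and the cycle is unchanged. $\square$
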